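# Complete symmetry-breaking by stable oscillations in small neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoli, Cattani and Panzeri showed that strong inhibition can split the identical inhibitory neurons of a fully-connected excitatory-inhibitory rate network into clusters. We determine how far the splitting can go. Equilibria have at most three clusters, and so do all oscillations that stay close to an equilibrium. Large oscillations obey no such bound. For any population sizes $N_E,N_I\ge2$ and any single-neuron parameters, we prove that the four synaptic weights can be fixed so that every ordered partition of the inhibitory population is the cluster structure of a stable limit cycle, for suitable values of the two constant input currents. This determines exactly which symmetries a stable oscillation of the model can have. In particular, $N_I!$ stable limit cycles can coexist. The construction uses large weights, whose size we do not estimate.

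## Author Summary

Identical neurons that are wired identically and receive the same stimulus need not behave identically. In a standard model of a small cortical circuit, earlier studies described inhibitory neurons that separate into two groups. We prove that, with suitable strong synapses and a suitable stimulus, they can separate into any number of groups of any sizes. In the extreme case the neurons are recruited one at a time in each cycle of a stable rhythm. Every recruitment order is then an attractor, so the circuit can hold any ranking of its inhibitory neurons in memory, although its synapses contain no information about that ranking.

## 1 Introduction

A neural-mass model assigns one variable to each population, and so presumes that identical neurons behave alike. Fasoli, Cattani and Panzeri [1] showed that this fails in a small network of $N_E$ excitatory and $N_I$ inhibitory rate neurons. When mutual inhibition is strong, the homogeneous equilibrium undergoes a branching point bifurcation and the inhibitory potentials separate. They analyzed the case $N_I=2$ in detail. For larger $N_I$ they outlined a cascade of further splittings, and considered states with four different inhibitory potentials [1, Sec. 3.4]. This raises the question of how much of the permutation symmetry an attractor can lose.

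The closest later work is due to Barreiro, Kutz and Shlizerman [2] and to Parker and Barreiro [3]. They applied equivariant bifurcation theory to networks of the same form with a hyperbolic tangent activation function. They obtained equilibria with two inhibitory clusters of arbitrary sizes, and limit cycles with the same two clusters. Clusters and collective oscillations of globally coupled bistable units were studied in [4]. We know of no published construction, for the model of [1], of stable oscillations with an arbitrary number of clusters.

More is known when the individual units are oscillators. Oscillator arrays can have factorially many attractors [5], prescribed cluster states of phase oscillators can be stabilized by designing the coupling function [6], and cascades of cluster splittings have been found numerically [7]. For binary Hopfield networks, a designed wiring supports a superpolynomial number of limit cycles [8]. The model of [1] offers none of these freedoms. Its units do not oscillate by themselves, its nonlinearity and wiring are fixed, and it has four weights and two currents regardless of its size.

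Here we prove that these six parameters suffice to stabilize every cluster pattern, in every network with at least two neurons per population. One choice of the weights serves all the patterns, and the currents select among them. We also show that no local bifurcation of an equilibrium produces more than three clusters.

The proof uses several known ideas. Steep sigmoids are replaced by step functions as in [9, 10]. Bistable units are known to switch one at a time under a global constraint [11]. A slow passage near a saddle-node provides contraction, as in the birth of a cycle from a saddle-node homoclinic orbit [12]. The new step is a shooting argument in which a single current controls the sizes of all the clusters.

Sec. 2 introduces the model. Sec. 3 states the theorem, explains it informally (SubSec. 3.1) and proves the bound of three clusters (SubSec. 3.2). The construction occupies SubSecs. 3.3–3.5, and SubSec. 3.6 counts the attractors. Sec. 4 discusses the scope of the result. One technical lemma is proved in the Supplementary Materials, which follow the Discussion.

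## 2 Materials and Methods

The network of [1] has $N=N_E+N_I$ neurons and no self-connections:

$$
\frac{dV_i}{dt}=-\frac{V_i}{\tau_i}+\frac1{N-1}\sum_{j\ne i}J_{ij}\,\mathscr A_j(V_j)+I_i. \tag{1}
$$

All parameters depend only on the populations $\alpha,\beta\in\{E,I\}$ of the neurons involved. The currents $I_E,I_I$ are constant, and the weights satisfy $J_{EE},J_{IE}>0$ and $J_{EI},J_{II}<0$. The activation functions are

$$
\mathscr A_\alpha(V)=\nu_\alpha^{\max}\,S\!\left(\tfrac{\Lambda_\alpha}{2}(V-V_\alpha^T)\right).
$$

We call $\tau_\alpha,\nu^{\max}_\alpha,\Lambda_\alpha>0$ and the thresholds $V^T_\alpha$ the *single-neuron parameters*. We assume that:

- $S$ is smooth, $S'>0$, $S(-\infty)=0$ and $S(+\infty)=1$;
- $S''$ vanishes only at $0$, and $S'''(0)\neq0$.

This covers the algebraic function $S(z)=\frac12\big(1+z/\sqrt{1+z^2}\big)$ used in [1], as well as the logistic function. Since $S'$ decreases away from $0$, we have $\frac{|z|}{2}S'(z)\le|S(z)-S(z/2)|$. Therefore

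$$
|z|\,S'(z)\to0\qquad\text{as }|z|\to\infty. \tag{2}
$$

Write $n=N_I$ and measure time in units of $\tau_I$. Denote the rescaled potentials $\frac{\Lambda_\alpha}{2}(V-V^T_\alpha)$ by $x_1,\dots,x_{N_E}$ in the excitatory population and by $z_1,\dots,z_n$ in the inhibitory one. Then

$$
\begin{aligned}
\dot x_i&=-\kappa x_i+g_{EE}\sum_{j\ne i}S(x_j)-g_{EI}\sum_jS(z_j)+\iota_E,\\
\dot z_i&=-z_i+g_{IE}\sum_jS(x_j)-g_{II}\sum_{j\ne i}S(z_j)+\iota_I,
\end{aligned} \tag{3}
$$

where

$$
\kappa=\frac{\tau_I}{\tau_E},\qquad
g_{\alpha\beta}=\frac{\tau_I\Lambda_\alpha\nu_\beta^{\max}|J_{\alpha\beta}|}{2(N-1)},\qquad
\iota_\alpha=\frac{\tau_I\Lambda_\alpha}{2}\Big(I_\alpha-\frac{V^T_\alpha}{\tau_\alpha}\Big).
$$

Choosing the weights and currents is thus the same as choosing $g_{\alpha\beta}>0$ and $\iota_\alpha\in\mathbb R$.

Two constraints hold for all parameter values. First,

$$
\frac{d}{dt}(x_i-x_j)=-\kappa(x_i-x_j)-g_{EE}\big(S(x_i)-S(x_j)\big), \tag{4}
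$$

so the excitatory neurons synchronize exponentially (see also [2, Lemma 3]). Second, the hyperplanes $z_i=z_j$ are invariant, so the inhibitory neurons never change their order.

A *cluster* is a maximal set of inhibitory neurons with equal potentials. The *pattern* of a solution is the list $(m_1,\dots,m_r)$ of its cluster sizes, from the highest potential to the lowest. It is constant in time. There are $2^{n-1}$ candidate patterns, one for each way of writing $n$ as an ordered sum of positive integers.

We call a limit cycle *stable* if all its nontrivial Floquet multipliers, in the full $N$-dimensional phase space, lie inside the unit circle. This includes stability against perturbations that split a cluster.

## 3 Results

The main result is that the two constraints above are the only restrictions on the clusters of a stable oscillation.

**Theorem.** *Fix $N_E\ge2$, $N_I=n\ge2$, the function $S$, the single-neuron parameters and an integer $Q\ge1$. There are weights $J_{EE},J_{IE}>0$ and $J_{EI},J_{II}<0$ with the following property.*

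*Let $m_1,\dots,m_r$ be any positive integers with sum $n$. Let $q\in\{1,\dots,Q\}$, with $q=1$ if $r=1$. Then, for a nonempty open set of currents $(I_E,I_I)$, the network (1) has a stable limit cycle with pattern $(m_1,\dots,m_r)$. In one period, the lowest cluster crosses the threshold $V_I^T$ upward exactly $q$ times, and every other cluster does so exactly once.*

### 3.1 Intuitive interpretation of the splitting

Suppose that the inhibitory activation function is almost a step. Measure the excitatory drive $u$ in units of the inhibition produced by one active neuron. Let a tight group of silent inhibitory neurons reach the threshold when $k-1<u<k$. Neurons cross until $k$ are active, and the resulting inhibition turns the others back. The group is cut in two at a place determined by $u$, however small its initial spread.

Recurrent excitation now raises $u$ until the silent neurons return to the threshold and are cut again. We arrange that, with $k$ active neurons, the drive moves away from an unstable equilibrium value $u_k\in(k-1,k)$. If the cut occurs with $u$ just below $k$, the silent neurons return almost immediately. If it occurs with $u$ just above $u_k$, they have time to sink, and $u$ becomes large before they return. By continuity, every intermediate outcome is possible. Successively finer adjustments of one current therefore select all the cuts.

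When all the inhibitory neurons are active, they shut the excitatory population down. The other current is chosen to make the subsequent recovery slow. During the recovery the leak erases perturbations, which makes the cycle stable. The leak also brings the clusters close together, but it preserves their order, and the next cycle separates them again.

### 3.2 Weak inhibition and local bifurcations

All the inhibitory neurons solve the same scalar equation

$$
\dot z=F(z)+\psi(t),\qquad F(z)=-z+g_{II}S(z),
$$

where $\psi=g_{IE}\sum_jS(x_j)-g_{II}\sum_jS(z_j)+\iota_I$. If $g_{II}S'(0)<1$, then $\sup F'<0$ and they synchronize. For the algebraic function, $g_{II}S'(0)=1$ is the value at which the branching points of [1] first appear. For any strength of inhibition we have the following bound. A solution is *recurrent* if $V(t_m)\to V(0)$ for some $t_m\to\infty$. This includes stationary, periodic and quasi-periodic solutions.

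**Proposition.** *Every equilibrium of (1) has a neighborhood such that, for all nearby weights and currents, each recurrent solution contained in it has at most three clusters.*

*Proof.* At the equilibrium, $\psi$ is a constant $\psi_0$ and every $z_i$ is a zero of $F+\psi_0$. Since $F''$ has a single, simple zero, Rolle's theorem shows that the zeros of $F+\psi_0$ have total multiplicity at most three. Surround them by disjoint compact intervals, so that $F^{(m)}\ne0$ on the interval around a zero of multiplicity $m$. This condition persists for nearby parameters. It suffices to show that such an interval cannot contain $m+1$ distinct potentials of a recurrent solution at all times.

We use a classical argument for scalar periodic equations (see [13]). In terms of divided differences of $F$, distinct potentials satisfy

$$
\frac{d}{dt}\log|z_1-z_2|=F[z_1,z_2],\qquad
\frac{d}{dt}\log\left|\frac{z_1-z_2}{z_1-z_3}\right|=(z_2-z_3)\,F[z_1,z_2,z_3],
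$$

$$
\frac{d}{dt}\log\left|\frac{(z_1-z_3)(z_2-z_4)}{(z_1-z_4)(z_2-z_3)}\right|=(z_1-z_2)(z_3-z_4)\,F[z_1,z_2,z_3,z_4].
$$

A divided difference of order $m$ equals $F^{(m)}/m!$ at an intermediate point. The $m$th logarithm is therefore strictly monotone in time, which contradicts recurrence. ∎

In particular, the cascade of stationary branches outlined in [1] stops at three distinct inhibitory potentials.

### 3.3 Strong-inhibition regime: choice of the weights

Define the constants

$$
\beta=1-\frac1{2n},\qquad b=\frac{n+2}{S(0)},\qquad \sigma=\frac1{16n},\qquad R=b+n+1.
$$

The weights depend on a large number $c$ and a small number $\varepsilon$:

$$
(N_E-1)\,g_{EE}=a:=\frac{bc}{\beta},\qquad g_{EI}=c,\qquad N_E\,g_{IE}=\frac b\varepsilon,\qquad g_{II}=\frac1\varepsilon. \tag{5}
$$

For large $c$ there is a unique $\xi_0<0$ with $aS'(\xi_0)=\kappa$. Put

$$
h(x)=b\big(S(x)-S(\xi_0)\big),\qquad f(x)=\frac c\beta\,h(x)-\kappa(x-\xi_0). \tag{6}
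$$

The function $f$ decreases on $(-\infty,\xi_0]$, increases on $[\xi_0,0]$, and has a double zero at $\xi_0$.

We replace the currents by two numbers $\eta,\theta$, defined by $\iota_E=\eta+\kappa\xi_0-aS(\xi_0)$ and $\varepsilon\iota_I=-\theta-bS(\xi_0)$. Set $v_i=\varepsilon z_i$. On the invariant subspace where all $x_i$ equal $x$, Eq. (3) becomes

$$
\dot x=f(x)+\eta-c\sum_jy_j,\qquad
\dot v_i=-v_i+u-\sum_{j\ne i}y_j,\qquad u=h(x)-\theta, \tag{7}
$$

with *outputs* $y_j=S(v_j/\varepsilon)$. We always take $0\le\theta\le\frac14$. For any outputs in $[0,1]$, the region $\max_i|v_i|\le R$ is forward invariant, and $|\dot v_i|\le2R$ there.

As $c\to\infty$ we have $\xi_0\to-\infty$. Hence $h(0)\to n+2$ and, by (2),

$$
\delta:=\frac{\kappa|\xi_0|}{c}=\frac b\beta\,|\xi_0|\,S'(\xi_0)\to0.
$$

We fix $c$ once and for all so that

$$
h(0)>n+1,\qquad \delta\le\frac\sigma2,\qquad \frac{4R\delta}{\kappa\sigma}<\sigma. \tag{8}
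$$

The remaining parameters will be chosen in the order $\theta,\eta,\varepsilon$.

By (6) and (8), $f(0)>cn$. For $1\le k\le n$ there is thus a unique $\xi_k\in(\xi_0,0)$ with $f(\xi_k)=ck$, and it satisfies $\beta k\le h(\xi_k)\le\beta k+\delta$. The corresponding drive $u_k=h(\xi_k)-\theta$ obeys

$$
k-\tfrac34\le u_k\le k-4\sigma. \tag{9}
$$

**Lemma 1.** *Let $0\le k\le n$ and $\dot x=f(x)-ck$. While $x$ lies in the set $\{x\in[\xi_0,0]:|h(x)-h(\xi_k)|\ge\sigma\}$, a potential moving with speed at most $2R$ changes by less than $\sigma$.*

*Proof.* On this set, (6) gives $|f(x)-f(\xi_k)|\ge c(\sigma/\beta-\delta)\ge c\sigma/2$. The solution is monotone and $|\xi_0|=c\delta/\kappa$, so it spends time at most $2\delta/(\kappa\sigma)$ there. The claim follows from (8). ∎

### 3.4 The case with a generic cluster pattern

In this subsection $\eta=0$, and the outputs are $1$ (*active* neurons) or $0$ (*silent* neurons). We build a trajectory out of stages, in each of which the number of active neurons is constant. Let $w$ be the potential of the lowest neuron.

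*The initial stage.* No neuron is active. Let $x(t)$ be a solution of $\dot x=f(x)$ that increases from $\xi_0$ at $t=-\infty$, and let

$$
w(t)=\int_{-\infty}^te^{s-t}h(x(s))\,ds-\theta. \tag{10}
$$

Both $w$ and $u$ increase strictly from $-\theta$. The stage ends when $w=0$ or $u=n$, whichever happens first. Let $U_1(\theta)$ be the final value of $u$. It is continuous for $\theta>0$ and extends continuously by $U_1(0)=0$.

For $\theta=\frac14$ we have $w\le-3\sigma$ until $h(x)=\sigma$. By Lemma 1, $w$ is still negative when $u$ reaches $n$. Hence

$$
U_1(0)=0,\qquad U_1(\tfrac14)=n. \tag{11}
$$

*A stage with $k$ active neurons, $1\le k\le n$.* The lowest neuron is inhibited by $e_k=\min(k,n-1)$ others, so we consider

$$
\dot x=f(x)-ck,\qquad \dot w=-w+u-e_k,\qquad w(0)=0,\quad u(0)=U.
$$

We take $U$ in the open interval $W_k$ with endpoints $u_k$ and $e_k$, which depends on $\theta$:

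$$
W_k=(u_k,\,k)\quad\text{for }k<n,\qquad W_n=(n-1,\,u_n).
$$

The drive moves monotonically away from $u_k$, passes $e_k$, and reaches in finite time the terminal value

$$
\bar u_k=n\quad\text{for }k<n,\qquad \bar u_n=-\theta\quad(\text{that is, }x=\xi_0).
$$

Initially $w$ becomes negative if $k<n$, and positive if $k=n$. The stage ends when $w$ returns to $0$ or $u$ reaches $\bar u_k$, whichever happens first. Let $\Phi_k(\theta,U)$ be the final value of $u$.

**Lemma 2.** *The function $\Phi_k$ extends continuously to $\{0\le\theta\le\frac14,\ U\in\overline{W_k}\}$, with*

$$
\Phi_k(\theta,e_k)=e_k,\qquad\Phi_k(\theta,u_k)=\bar u_k.
$$

*If $U\in W_k$ is close enough to $u_k$, uniformly in $\theta$, the stage ends with $u=\bar u_k$ and $|w|>\sigma$.*

*Proof.* We have $e^tw(t)=\int_0^te^s(u(s)-e_k)\,ds$. This function moves away from $0$ until $u=e_k$, and afterwards is strictly monotone in the opposite direction. Its return time to $0$, truncated at the time when $u=\bar u_k$, is therefore continuous in $(\theta,U)$ for $U\ne u_k$. At $U=e_k$ this time is $0$.

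As $U-u_k\to0$, the time $t'$ at which $|u-u_k|$ reaches $\sigma$ tends to infinity. This is uniform in $\theta$, which does not enter the equation for $x$. By (9), $|u_k-e_k|\ge4\sigma$. So on $[0,t']$ the quantity $u-e_k$ has constant sign and modulus at least $3\sigma$, and for large $t'$ we get $|w(t')|\ge3\sigma(1-e^{-t'})>2\sigma$. Lemma 1 then gives $|w|>\sigma$ until $u=\bar u_k$. ∎

Now fix $(m_1,\dots,m_r)$ and $q$ as in the Theorem. Put $k_0=0$ and $k_j=m_1+\dots+m_j$. Cluster $j$ will consist of the neurons $k_{j-1}<i\le k_j$. The desired numbers of active neurons in successive stages are

$$
(\ell_1,\dots,\ell_p)=\big(k_1,\dots,k_r,\ \underbrace{k_{r-1},n,\ \dots,\ k_{r-1},n}_{q-1\text{ pairs}}\big).
$$

In particular $\ell_p=n$.

**Lemma 3.** *There is $\theta\in(0,\frac14)$ such that the numbers $U_1=U_1(\theta)$ and $U_{s+1}=\Phi_{\ell_s}(\theta,U_s)$ satisfy $U_s\in W_{\ell_s}$ for $1\le s\le p$, and the stage that starts from $U_p$ ends with $x=\xi_0$ and $w>\sigma$.*

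*Proof.* Say that a continuous function $U(\theta)$ *sweeps* $W_k$ on a compact interval if it equals the two endpoints of $W_k$ at the two ends of the interval, and lies in $W_k$ in the interior.

Suppose that $U$ is at most the left endpoint of $W_k$ at one end of an interval, and at least the right endpoint at the other. Then it sweeps $W_k$ on a subinterval. Indeed, starting from the first end, take the last point where $U$ equals the left endpoint, and then the first subsequent point where it equals the right endpoint.

By (11), $U_1$ sweeps $W_{\ell_1}$ on some $\Theta_1\subset[0,\frac14]$. Suppose that $U_s$ sweeps $W_{\ell_s}$ on $\Theta_s$, with $s<p$. By Lemma 2, $U_{s+1}$ is continuous on $\Theta_s$, and its values at the ends are as follows.

- If $\ell_s<n$, they are $\ell_s$ and $n$. Since $\ell_{s+1}>\ell_s$, (9) gives $W_{\ell_{s+1}}\subset(\ell_s,n)$.
- If $\ell_s=n$, they are $-\theta$ and $n-1$. Since $1\le\ell_{s+1}<n$, (9) gives $W_{\ell_{s+1}}\subset(0,n-1)$.

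In both cases $U_{s+1}$ sweeps $W_{\ell_{s+1}}$ on some $\Theta_{s+1}\subset\Theta_s$.

Finally, choose $\theta$ in the interior of $\Theta_p$, close to the end where $U_p=u_n$. It lies in the interior of every $\Theta_s$, and the last assertion of Lemma 2 applies. ∎

We fix this $\theta$ and join the stages, at times $t_1<\dots<t_p$. Every $W_k$ lies in $(0,n)$ and so contains no terminal value. Hence $w(t_s)=0$ for all $s$. Set all $v_i=w$ before $t_1$. Afterwards define the $v_i$ by (7), declaring the neurons $1,\dots,\ell_s$ active in the stage that starts at $t_s$. Then $v_n=w$, and

$$
\frac{d}{dt}(v_i-v_{i+1})=-(v_i-v_{i+1})+y_i-y_{i+1}. \tag{12}
$$

So the potentials are equal within each cluster. The gap between clusters $j$ and $j+1$ is zero until $t_j$ and positive afterwards.

These declared outputs agree with the signs of the potentials. Inside a stage with $k<n$, all silent neurons have potential $w<0$, while by (9) the active ones satisfy $\dot v_i\ge-v_i+\frac14$ and stay positive. Inside a stage with $k=n$, all potentials are at least $w>0$.

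At the end of the last stage, $x$ crosses $\xi_0$ downward with all $v_i>0$. From then on let $y_i$ be $1$ or $0$ according to the sign of $v_i$. The variable $x$ stays below $\xi_0$, because at $\xi_0$ its velocity is negative if some neuron is active, and $\xi_0$ is an equilibrium otherwise. Therefore $u<-\theta$ and $\dot v_i<-v_i-\theta$. The clusters cross zero downward, once each and at different times. After that $x$ increases to $\xi_0$ and every $v_i$ tends to $-\theta$.

We call this trajectory the *skeleton*. It starts from and returns to the rest state $(\xi_0,-\theta\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Each of its finitely many switches has two properties.

**(P1)** The switching cluster has nonzero velocity in the direction of the switch, whatever values in $[0,1]$ are given to the outputs of its own members. When cluster $j$ switches on, its velocity is at least $U_s-(k_j-1)>0$. When the lowest cluster switches off before $t_p$, its velocity is at most $U_s-k_{r-1}<0$. In the final descent the velocity is less than $-\theta$.

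**(P2)** Other clusters are at zero only at the times $t_j$ with $j<r$. They are the clusters below cluster $j$, and their velocity just after the switch is $U_j-k_j<0$.

### 3.5 From the skeleton to a stable limit cycle

We return to the smooth outputs $y_j=S(v_j/\varepsilon)$. Let $X\subset\mathbb R^n$ be the subspace of vectors that are constant on each cluster. Then $\mathbb R\times X$ is invariant. We use the maximum norm.

Consider the sections $\Sigma_\pm=\{x=\xi_0\pm\Delta\}$, each identified with $\mathbb R^n$. Choose $\Delta>0$ so small that:

- $h(\xi_0+\Delta)<\theta/2$;
- the skeleton crosses $\Sigma_+$ during its initial stage, at a point $w_+\mathbf 1$;
- it crosses $\Sigma_-$ more than one time unit after its last switch, at a point $v_-$ whose coordinates are all less than $-\theta/2$.

The gaps between consecutive clusters of $v_-$ are positive. Let $B_\rho$ be the set of $v\in X$ with $\|v-w_+\mathbf 1\|\le\rho$ whose gaps between consecutive clusters are all positive.

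**Lemma 4.** *For every $\rho'>0$ there are $\rho>0$ and $C<\infty$ with the following property. Let $0<\eta\le\rho$ and let $K\subset B_\rho$ be compact. For all sufficiently small $\varepsilon$, the flow of (7) defines a smooth map $G$ from a neighborhood of $K$ in $\Sigma_+$ to $\Sigma_-$, and*

$$
\|G(v)-v_-\|\le\rho',\qquad\|DG(v)\|\le C\qquad(v\in K).
$$

*Along the solutions from $K$, the clusters cross zero transversally, in the same sequence as they switch on the skeleton.*

The proof is in the Supplementary Materials. Here $DG$ is the derivative in all $n$ directions, and $C$ does not depend on $\eta$, $K$ or $\varepsilon$.

*Proof of the Theorem.* Choose $\rho',\gamma>0$ so that, on the closed ball $B'$ of radius $\rho'$ about $v_-$, all coordinates are less than $-\theta/2$ and $v_{k_j}-v_{k_j+1}\ge\gamma$ for $1\le j<r$. Take $\rho$ and $C$ from Lemma 4.

We next describe the passage from $B'\subset\Sigma_-$ to $\Sigma_+$. First set all outputs to zero. For $\eta>0$ the passage takes the time

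$$
T=\int_{\xi_0-\Delta}^{\xi_0+\Delta}\frac{dx}{f(x)+\eta},
$$

which tends to infinity as $\eta\to0$. Since $u<-\theta/2$ between the sections, all potentials remain below $-\theta/2$. The passage map is

$$
L_0(v)=e^{-T}v+w_\eta\mathbf 1,\qquad w_\eta=\int_0^Te^{-s}\big(h(x_\eta(-s))-\theta\big)\,ds,
$$

where $\dot x_\eta=f(x_\eta)+\eta$ and $x_\eta(0)=\xi_0+\Delta$. By (10) and dominated convergence, $w_\eta\to w_+$ as $\eta\to0$. Fix $\eta\in(0,\rho]$ so small that

$$
Ce^{-T}\le\tfrac14,\qquad\|L_0(v)-w_+\mathbf 1\|\le\rho/2\quad(v\in B').
$$

By (2), the function $v\mapsto S(v/\varepsilon)$ and its derivative tend to zero uniformly on $v\le-\theta/4$ as $\varepsilon\to0$. Hence the true passage map $L$ converges to $L_0$ in $C^1(B')$.

Now let

$$
K=\Big\{v\in X:\ \|v-w_+\mathbf 1\|\le\rho,\quad v_{k_j}-v_{k_j+1}\ge\tfrac12\gamma e^{-T}\ \text{ for }1\le j<r\Big\}.
$$

This is a compact convex subset of $B_\rho$, and it contains $L_0(B'\cap X)$ in its relative interior. Both $G$ and $L$ preserve $X$. So, for all sufficiently small $\varepsilon$, the return map $P=L\circ G$ satisfies

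$$
P(K)\subset K,\qquad\|DP(v)\|\le\tfrac12\quad(v\in K).
$$

Thus $P$ has a fixed point in $K$. The corresponding periodic orbit has pattern $(m_1,\dots,m_r)$, and by Lemma 4 it has the stated numbers of threshold crossings.

Its $n$ nontrivial Floquet multipliers in (7) are the eigenvalues of $DP$, so they have modulus at most $\frac12$. The other $N_E-1$ multipliers of the full network belong to differences of excitatory potentials. By the linearization of (4), these decay at rate at least $\kappa$. The cycle is therefore stable. By the implicit function theorem, applied in $X$, it persists with the same properties for all nearby currents.

The number $c$ does not depend on the pattern or on $q$. For each of the finitely many choices of pattern and $q$, we have found $\theta$ and $\eta$ that work for all sufficiently small $\varepsilon$. One value of $\varepsilon$ therefore serves all choices, and (5) gives the required weights. ∎

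The order of the choices matters. If $\varepsilon$ were fixed first and the recovery were then made arbitrarily long, the gaps would shrink below the width of the sigmoid, and the argument that separates the clusters would no longer apply.

The splitting is also large. Between $t_j$ and $t_{j+1}$, for $j<r$, the first $j$ clusters of the skeleton are above zero and the others are below. For small $\varepsilon$, the cycle therefore has a phase in which the former fire at nearly the maximum rate while the latter are nearly silent.

### 3.6 Differences between oscillatory and stationary multistability

**Corollary.** *Fix $N_E,N_I\ge2$, the function $S$ and the single-neuron parameters.*

1. *As the weights and currents vary, the subgroups of $S_{N_E}\times S_{N_I}$ that occur as symmetry groups of stable limit cycles are exactly the conjugates of $S_{N_E}\times S_{m_1}\times\dots\times S_{m_r}$, where $m_1+\dots+m_r=N_I$.*
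2. *For a nonempty open set of weights and currents, the network has at least $N_I!$ stable limit cycles, one for each strict ordering of the inhibitory potentials. All of them persist under sufficiently small heterogeneous changes of the parameters.*

*Proof.* On a periodic orbit, the excitatory potentials are equal by (4) and the order of the inhibitory potentials is constant. Hence a permutation maps the orbit to itself exactly when it preserves each cluster. The Theorem supplies all cluster sizes, which proves the first claim.

For the second claim, take the pattern $(1,\dots,1)$ and permute the inhibitory neurons. The $N_I!$ images have different orderings, so they are distinct. They are hyperbolic, so they persist. ∎

For comparison, consider the equilibria of (1) with the algebraic activation function and an arbitrary weight matrix. At an equilibrium, the $N$ rescaled potentials $\zeta_i$ are affine functions of the variables $s_j=2S(\zeta_j)-1$. The equilibrium thus solves the $2N$ quadratic equations $\varrho_i^2=1+\zeta_i^2$ and $\varrho_is_i=\zeta_i$ in the unknowns $(s,\varrho)$. A hyperbolic equilibrium gives a nonsingular solution, so by Bézout's theorem there are at most $4^N$ of them.

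With the ratio $N_E=4N_I$ used in [1], $N_I!$ exceeds $4^N$ for large $N$. A homogeneous circuit can then have more stable oscillations than any circuit of the same size and activation function has hyperbolic equilibria.

## 4 Discussion

The symmetry-breaking found in [1] has two different limits. At and near equilibria it stops at three clusters, whatever the size of the network. For large oscillations it can continue until every inhibitory neuron is distinguished from every other, and each intermediate pattern is also stable for suitable currents. The parity of $N_I$ plays no role.

The Theorem also bounds from below the complexity of the bifurcation diagram in the $I_E$–$I_I$ plane, which is the main object of [1]. For the weights (5), this plane contains stable oscillations of all $2^{N_I-1}$ patterns. Even for $N_E=8$ and $N_I=2$, with the single-neuron parameters of [1], the number of different oscillatory regimes has no bound that is uniform in the weights. The two identical inhibitory neurons can lock in the ratio $1:q$ for every $q\le Q$, and $Q$ is arbitrary.

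These results are consistent with mean-field theory. Any persistent splitting requires $g_{II}S'(0)\ge1$, which fails as $N\to\infty$ if $J_{II}$ is held fixed.

Our result is an existence theorem. We have not estimated the weights, the widths of the regions of currents, or the basins of attraction, and the nested intervals of Lemma 3 suggest that the regions become narrow as the number of clusters grows. We obtain different patterns at different currents, and do not claim that they coexist. It remains open whether they can all coexist, and whether complete symmetry-breaking is possible for every strength of inhibition above the branching point threshold.

## Supplementary Materials

### S1 Proof of Lemma 4

Shift time so that the skeleton is at $w_+\mathbf 1\in\Sigma_+$ at time $0$ and at $v_-\in\Sigma_-$ at time $t_e$. We work on the fixed interval $[0,t_e+1]$. Let $2\lambda>0$ be a lower bound for the finitely many speeds in (P1) and (P2).

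*Step 1: the step-function system.* A *relaxed solution* is a Lipschitz curve in $\mathbb R\times X$ that satisfies (7) almost everywhere with measurable outputs $y_j(t)\in[0,1]$, where $y_j=1$ if $v_j>0$ and $y_j=0$ if $v_j<0$. We claim that, for small $\rho$ and $0\le\eta\le\rho$, each point of $B_\rho$ has a unique relaxed solution, with the following properties.

- Its potentials vanish only at crossings, which occur one cluster at a time and in the sequence of the skeleton.
- At each crossing the speed exceeds $\lambda$, for all values of the outputs of the crossing cluster.
- It converges to the skeleton as $\rho\to0$, uniformly in time, in $\eta$ and in the initial point.

If $v_i>v_{i+1}$, then $y_i\ge y_{i+1}$. By (12), the gaps between clusters therefore stay positive, and at most one cluster is at zero at any time.

We proceed by induction over the switches of the skeleton. Away from the switching times, the potentials of the skeleton are bounded away from zero. There both trajectories solve the same smooth equation, apart from the term $\eta$, and continuous dependence applies.

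Near a switching time, the cluster that is due to switch approaches zero with nonzero speed. It therefore reaches zero at a time that converges to the switching time as $\rho\to0$. No other cluster reaches zero first. Indeed, by (P2), other clusters are near zero only at upward switches, and they lie strictly below the switching cluster.

By (P1), the switching cluster passes to the other side immediately, so the continuation is unique. By (P1) and (P2), all clusters near zero then move away from it with speed greater than $\lambda$, for a time that does not depend on $\rho$. This completes the induction step and proves the claim.

On $[t_e-1,t_e+1]$ the skeleton has negative potentials and $\dot x>0$. Fix $\rho$ so small that the same holds for the relaxed solutions, and that they cross $\Sigma_-$ in the interior of this interval, within distance $\rho'/2$ of $v_-$.

*Step 2: smooth outputs.* Fix $\eta$ and $K$. Take any sequence $\varepsilon\to0$ and any sequence of initial points in $K$. The corresponding solutions are uniformly Lipschitz. Along a subsequence they converge uniformly, and their outputs converge weak-\* in $L^\infty$. The limit is a relaxed solution starting in $K$, so it is one of those described in Step 1.

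Around each crossing of the limit, choose a short time interval on which the other clusters stay away from zero and the speed bound still holds. Far enough along the subsequence, the smooth potential $v_i$ of the crossing cluster is monotone on this interval, with $|\dot v_i|\ge\lambda$, and it vanishes exactly once there. The change of variable $z=v_i/\varepsilon$ shows that the integral of $\varepsilon^{-1}S'(v_i/\varepsilon)$ over the interval is at most $1/\lambda$.

Each neuron has at most $2q$ such intervals. Outside them its potential is bounded away from zero, and the integrand tends to zero uniformly by (2). Hence, eventually,

$$
\int_0^{t_e+1}\frac1\varepsilon\,S'\!\Big(\frac{v_i(t)}\varepsilon\Big)\,dt\le\frac{2q}\lambda+1\qquad(1\le i\le n). \tag{S1}
$$

Eventually the smooth solution also crosses $\Sigma_-$ exactly once during $(t_e-1,t_e+1)$, within distance $\rho'$ of $v_-$ and with $\dot x\ge\frac12f(\xi_0-\Delta)$.

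The sequences were arbitrary, so these conclusions hold at all points of $K$ for all sufficiently small $\varepsilon$. By transversality, this crossing defines a smooth map $G$ on a neighborhood of $K$ in $\Sigma_+$.

*Step 3: the derivative.* The Jacobian matrix of (7), in all $n+1$ variables, has norm at most

$$
C_1\Big(1+\sum_i\varepsilon^{-1}S'(v_i/\varepsilon)\Big),
$$

where $C_1$ depends only on $n,\kappa,c$ and $S$. By (S1) and Gronwall's inequality, the derivative of the flow on $[0,t_e+1]$ has norm at most

$$
\exp\!\big(C_1\,[\,t_e+1+n(2q/\lambda+1)\,]\big).
$$

The map $DG$ is this derivative followed by the projection onto $\Sigma_-$ along the vector field. The projection has norm at most $1+4R/f(\xi_0-\Delta)$. The product of these two bounds is a constant $C$ independent of $\eta$, $K$ and $\varepsilon$. ∎
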